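# OCCURRENCE AND NON-OCCURRENCE OF THE LAVRENTIEV GAP FOR FAMILIES OF TRAJECTORIES AND MIN–MAX VALUES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $F(y,u)=\int_I\Lambda(s,y,u)\,ds$ with $\Lambda\ge0$, subject to $y'=b(y)u$ and to one or two end-point conditions. Suppose that every admissible pair can be approximated, in norm and in energy, by pairs with bounded controls. We ask whether the same holds for continuous families of pairs, so that mountain pass and linking values can be computed with bounded controls. The answer is positive for radially convex Lagrangians under local Lipschitz (in time), boundedness and domain conditions. It is also positive for every scalar problem of the calculus of variations with a continuous Lagrangian. For systems it is negative. For each $d\ge1$ we exhibit a polynomial Lagrangian with state in $\mathbb R^{d+1}$, strictly convex and superlinear in the velocity, with the following properties. There is no gap at any trajectory, whatever the end points, nor at any family of dimension less than $d$ along which the energy is continuous. Yet there is an infinite gap at one such family of dimension $d$. On short time intervals the corresponding min–max values over Lipschitz and over absolutely continuous arcs differ.

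**Keywords.** Lavrentiev phenomenon; Linking; Mountain pass; Radial convexity; Reparametrization.

**2020 Mathematics Subject Classification.** 49N60, 49J35, 58E05.

## 1. Introduction

The Lavrentiev phenomenon for an energy
$$\int_t^T\Lambda(s,y(s),y'(s))\,ds$$
is a statement about its infimum, which may increase when absolutely continuous arcs are replaced by Lipschitz ones. Manià [6] gave a polynomial example, and Ball and Mizel [2] gave examples that also satisfy Tonelli's existence conditions. The usual way to exclude the phenomenon is to show that there is no *gap* at any arc: every arc of finite energy is a limit, in norm and in energy, of Lipschitz arcs.

Alberti and Serra Cassano [1] proved such a result for autonomous Lagrangians; see [9] for a non-autonomous extension and for the role of the end-point conditions. Cellina, Ferriero and Marchini [4] obtained Lipschitz approximations by changes of time alone. Mariconda [7, 8] developed this method for discontinuous, extended valued, radially convex Lagrangians with state constraints. For scalar problems, Borowski, Bousquet, Chlebicka, Lledos and Miasojedow [3] exclude the gap under a general balance condition. All these results concern one arc at a time.

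The approximation in [7] is given by an explicit formula that does not involve $\Lambda$, so it can be applied to many arcs at once. This suggests the following question.

> *If there is no gap at any single trajectory, can every continuous family of trajectories be approximated in energy by a continuous family of Lipschitz ones?*

Mountain pass and linking levels are defined through families, so the question is whether a conforming discretization that captures minima also captures these levels. The answer is easily seen to be positive when the energy is convex or norm-continuous, since local approximations can then be averaged with a partition of unity (compare Palais [11]). Without upper growth conditions such averages may have infinite energy. Critical point theory has been developed without upper growth conditions, for instance by Degiovanni and Marzocchi [5], but we have not found the question above in the literature.

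We give three answers.

- Under the hypotheses of [7] there is no gap at any family. The same holds with two end-point conditions if $\Lambda$ is also bounded on bounded sets (Theorem 3.1).
- In the scalar calculus of variations, under a mild continuity assumption, absence of the gap at every arc implies absence of the gap at every family (Theorem 3.2). It does not matter how the individual approximations were obtained.
- For systems this implication fails (Theorem 3.4). With $y=(x,z)\in\mathbb R\times\mathbb R^d$, a counterexample is
$$\Lambda(s,y,y')=\big(x|y|^2-s^2\big)^2x'^{\,16}+x^2|z'|^{16}+\big(s^2+|y|^2\big)^4|y'|^{16}+|y'|^2. \tag{1.1}$$
Among families along which the energy is continuous, the gap first appears in dimension exactly $d$.

The first result is a parametric version of the constructions in [4, 7, 8]. The main novelty lies in the other two. For $d=1$ and small $T$, the Lagrangian (1.1) has no Lavrentiev gap in the usual sense, yet Lipschitz arcs see a mountain pass that absolutely continuous arcs do not. Two Lipschitz arcs are joined by a path of energy at most $2T^{1/3}$, while every path of Lipschitz arcs between them must climb to at least a constant times $T^{-1/3}$.

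## 2. Basic assumptions, families and min–max values

### 2.1. Basic assumptions

We use the framework of [7]. Let $I=[t,T]$ with $t<T$, and assume that:

- $\Lambda:I\times\mathbb R^n\times\mathbb R^m\to[0,+\infty]$ is Lebesgue–Borel measurable;
- $b:\mathbb R^n\to L(\mathbb R^m;\mathbb R^n)$ is Borel and locally bounded;
- $\mathscr S\subset\mathbb R^n$ is any set and $\mathscr U\subset\mathbb R^m$ is a cone.

A pair $(y,u)\in W^{1,1}(I;\mathbb R^n)\times L^1(I;\mathbb R^m)$ is *admissible* for $(\mathscr P_X)$ if
$$y'=b(y)u\ \text{ and }\ u\in\mathscr U\ \text{ a.e.},\qquad y(I)\subset\mathscr S,\qquad y(t)=X,$$
and $F(y,u):=\int_I\Lambda(s,y,u)\,ds<+\infty$. For $(\mathscr P_{X,Y})$ we also require $y(T)=Y$. The set of admissible pairs of the problem at hand is denoted by $\mathscr A$ and carries the distance of $L^\infty\times L^1$.

### 2.2. Notation

When $b$ is the identity we identify $(y,y')$ with $y$ and set $\|y\|:=\|y\|_\infty+\|y'\|_1$. The energy on a subinterval $J$ is $F_J$. The positive part of $a$ is $a^+$, and $\chi_E$ is the characteristic function of $E$.

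We use two standard facts. The operations $\max$ and $\min$ are continuous on $W^{1,1}(I)$. Two absolutely continuous functions have the same derivative a.e. on the set where they agree.

### 2.3. The gap at a family and the min–max phenomenon

A *family of dimension $d$* is a continuous map $f:K\to\mathscr A$, where $K$ is homeomorphic to a compact polyhedron of dimension $d$, such that
$$F[f]:=\sup_{\theta\in K}F(f(\theta))<+\infty .$$
It is *energy-continuous* if $F\circ f$ is continuous. It is *regular on* $K_0\subset K$ if the controls of the pairs $f(\theta)$, $\theta\in K_0$, have a common $L^\infty$ bound. It is *regular* if it is regular on $K$.

**Definition 2.1 (Gap at a family).** There is *no Lavrentiev gap at $f$* if there are regular families $f_k:K\to\mathscr A$ such that $f_k\to f$ uniformly on $K$ and $\limsup_kF[f_k]\le F[f]$.

When $K$ is a point this is [7, Definition 2.1].

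**Definition 2.2 (Min–max phenomenon).** Let $f$ be a family that is regular on a subpolyhedron $K_0\subset K$. Set
$$c:=\inf\{F[g]:\ g\text{ a family on }K,\ g=f\text{ on }K_0\},$$
and let $c^\infty$ be the same infimum over regular families. The *min–max Lavrentiev phenomenon* occurs if $c<c^\infty$ for some $K,K_0,f$.

If $K$ is a point and $K_0=\emptyset$, then $c<c^\infty$ is the classical phenomenon. The mountain pass level corresponds to $K=[0,1]$ and $K_0=\{0,1\}$.

### 2.4. Structure assumptions

The following conditions are those of [7].

- **(S)** For each $N$ there are $\kappa,\beta\ge0$, $\gamma\in L^1(I)$ and $\varepsilon_*>0$ such that, for a.e. $s\in I$,
$$|\Lambda(s_2,y,v)-\Lambda(s_1,y,v)|\le\big(\kappa\Lambda(s,y,v)+\beta|v|+\gamma(s)\big)|s_2-s_1|$$
if $s_1,s_2\in I$ are within $\varepsilon_*$ of $s$, $|y|\le N$ and $\Lambda(s,y,v)<+\infty$.
- **(RC)** For a.e. $s$ and all $(y,v)\in\mathscr S\times\mathscr U$ with $\Lambda(s,y,v)<+\infty$, the map $0<r\mapsto\Lambda(s,y,rv)$ is convex.
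- **(D)** $\{\Lambda<+\infty\}=I\times D_\Lambda$, and $(y,v)\in D_\Lambda$ implies $(y,rv)\in D_\Lambda$ for $0<r\le1$.
- **(B$^w$)** For each $N$ there is $r>0$ such that $\Lambda$ is bounded on the set of $(s,y,v)\in I\times D_\Lambda$ with $y\in\mathscr S$, $v\in\mathscr U$, $|y|\le N$ and $|v|\le r$.

In the scalar case we use instead the following condition, which every real valued continuous Lagrangian satisfies.

- **(C)** For a.e. $s$, $\Lambda(s,\cdot,\cdot)$ is lower semicontinuous and $\Lambda(s,\cdot,0)$ is continuous. For each $N$, $\sup_{|y|\le N}\Lambda(\cdot,y,0)$ is bounded by an integrable function.

## 3. Non-occurrence and occurrence of the gap at a family

### 3.1. Non-occurrence

Let $\mathscr A_N$ be the set of admissible pairs for which $\|y\|_\infty$, $\|u\|_1$ and $F(y,u)$ are at most $N$.

**Theorem 3.1 (Deformation onto bounded controls).** *Assume* (S), (RC), (D) *and* (B$^w$). *For $(\mathscr P_{X,Y})$ assume also that $\Lambda$ is bounded on bounded subsets of $I\times\mathscr S\times\mathscr U$. For each $N>0$ there are $h_0,C>0$ and a continuous map $R:[0,h_0]\times\mathscr A_N\to\mathscr A$ such that:*

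1. *$R(h,y,u)=(y,u)$ whenever $h|u|\le1$ a.e.;*
2. *for $h>0$ the control of $R(h,y,u)$ is bounded by $1/h$;*
3. *$F(R(h,y,u))\le F(y,u)+Ch$.*

**Theorem 3.2 (The scalar case).** *Let $n=m=1$, $b=1$, $\mathscr U=\mathbb R$, and assume* (C). *Consider either $(\mathscr P_X)$ or $(\mathscr P_{X,Y})$. If there is no gap at any $y\in\mathscr A$, then there is no gap at any family $f$. If $f$ is regular on a subpolyhedron $K_0$, the approximating families can be taken equal to $f$ on $K_0$.*

**Corollary 3.3.** *Under the hypotheses of either theorem there is no gap at any family, and the min–max Lavrentiev phenomenon does not occur.*

*Proof.* Let $g$ be a family that is regular on $K_0$, possibly empty. In the setting of Theorem 3.1, $g(K)\subset\mathscr A_N$ for some $N$. The families $g_k=R(1/k,g)$ then satisfy Definition 2.1 and agree with $g$ on $K_0$ for large $k$. In the scalar setting such families are given by Theorem 3.2. In both cases $c^\infty\le F[g]$ for every competitor $g$ in the definition of $c$. □

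### 3.2. Occurrence

The polynomial (1.1) satisfies $\Lambda\ge|v|^2$ and $\nabla^2_{vv}\Lambda\ge2\,\mathrm{Id}$, so Tonelli's conditions hold.

**Theorem 3.4 (A gap that first appears in dimension $d$).** *Let $d\ge1$, $n=m=d+1$, $b=\mathrm{Id}$, $\mathscr S=\mathscr U=\mathbb R^n$, and let $\Lambda$ be given by* (1.1).

1. *Let $[t,T]\subset[0,1]$ and $X,Y\in\mathbb R^n$ be arbitrary. For both $(\mathscr P_X)$ and $(\mathscr P_{X,Y})$, there is no gap at any energy-continuous family of dimension less than $d$. In particular there is no gap at any admissible arc.*

2. *Let $I=[0,T]$ with $T\le1$, $X=0$ and $Y=(T^{2/3},0)$. There are a closed ball $B\subset\mathbb R^d$ and an energy-continuous family $f$ on $B$ for $(\mathscr P_{X,Y})$, regular on $\partial B$, such that $F[f]\le2T^{1/3}$ and:*

   *(a) every family $g$ of Lipschitz arcs for $(\mathscr P_{X,Y})$ with $g=f$ on $\partial B$ satisfies $F[g]\ge2^{-80}T^{-1/3}$;*

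   *(b) if $g_k$ are families of Lipschitz arcs for $(\mathscr P_X)$ and $\sup_{\theta\in B}\|g_k(\theta)-f(\theta)\|_\infty\to0$, then $F[g_k]\to+\infty$.*

*Thus the gap occurs at $f$ for both problems, and the min–max phenomenon occurs for $(\mathscr P_{X,Y})$ when $T$ is small.*

**Remark 3.5.** In Claim 2 the competitors need not have a common Lipschitz constant, and the constants are not optimized. Property (b) is an analogue for families of the blow-up of the energy along Lipschitz approximations found by Ball and Mizel [2] for single arcs.

**Remark 3.6.** By Theorem 3.2, $n=2$ is the smallest state dimension in which such an example exists. We do not know whether the first gap can appear in dimension $d$ with $2\le n\le d$, nor whether energy-continuity can be dropped in Claim 1 when $d\ge2$.

## 4. Proof of Theorem 3.1

### 4.1. A lemma on changes of time

Let $\varphi\in W^{1,1}(I)$ with $\varphi(t)=t$ and $\varphi'\ge1/2$. For $u\in L^1(I;\mathbb R^m)$ let $\mathcal C_\varphi u$ be equal to $(u/\varphi')\circ\varphi^{-1}$ on $\varphi(I)$ and to $0$ elsewhere.

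**Lemma 4.1.** *If $\varphi_j,\varphi$ are as above, and $\varphi_j'\to\varphi'$ and $u_j\to u$ in $L^1$, then $\mathcal C_{\varphi_j}u_j\to\mathcal C_\varphi u$ in $L^1(\mathbb R;\mathbb R^m)$.*

*Proof.* The operator $\mathcal C_\varphi$ is a linear isometry onto $L^1(\varphi(I);\mathbb R^m)$. Hence the functions $w=(\zeta\circ\varphi)\varphi'$, with $\zeta\in C_c(\mathbb R;\mathbb R^m)$, are dense in $L^1(I;\mathbb R^m)$. Since all the operators are isometries, it suffices to show that $\mathcal C_{\varphi_j}w\to\mathcal C_\varphi w$ for such $w$. Now $w_j:=(\zeta\circ\varphi_j)\varphi_j'\to w$ in $L^1$, and
$$\mathcal C_{\varphi_j}w_j=\zeta\chi_{\varphi_j(I)}\to\zeta\chi_{\varphi(I)}=\mathcal C_\varphi w.\qquad\square$$

### 4.2. Proof of the theorem

For one end point we use the change of time of [7]. For two end points we recover the lost time where the control is small, as in [4, 8], in a way that depends continuously on $u$.

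*i) The change of time.* Let $r,\varepsilon_*$ correspond to $N$ in (B$^w$) and (S). Put
$$M:=\frac{2N}{T-t},\qquad h_0:=\min\Big\{\frac1{2M},\frac1{2r},\frac{\varepsilon_*}N\Big\}.$$
For $h\le h_0$ and $(y,u)\in\mathscr A_N$ set
$$\varepsilon:=\int_I(h|u|-1)^+ds\le hN,\qquad \nu:=\int_I(1-|u|/M)^+ds\ge\frac{T-t}2.$$
Let $\lambda:=0$ for $(\mathscr P_X)$ and $\lambda:=\varepsilon/\nu\le1/2$ for $(\mathscr P_{X,Y})$. Define
$$\varphi(t):=t,\qquad\varphi':=1+(h|u|-1)^+-\lambda(1-|u|/M)^+.$$
The last two terms are never both nonzero. We have
$$\varphi'\ge1/2,\qquad|\varphi(\tau)-\tau|\le\varepsilon\le\varepsilon_*,\qquad\|\varphi'-1\|_1\le2\varepsilon.$$
Moreover $\varphi(T)\ge T$, with equality for $(\mathscr P_{X,Y})$.

*ii) Definition of $R$.* Let $\psi$ be the restriction of $\varphi^{-1}$ to $I$, and set
$$R(h,y,u):=\big(y\circ\psi,\ (u/\varphi')\circ\psi\big).$$
The map $\psi$ is increasing and Lipschitz, with absolutely continuous inverse. The chain rule shows that the new pair satisfies the dynamics. It also satisfies the constraints and the end-point conditions. Claim 1 is clear, and Claim 2 follows from $2M\le1/h$.

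*iii) The energy.* For a.e. $\tau\in\psi(I)$ the function
$$J(\mu):=\mu\,\Lambda\big(\varphi(\tau),y(\tau),u(\tau)/\mu\big)$$
is convex and finite at $1$, by (RC) and (D). Let $\mu=\varphi'(\tau)$.

If $\mu>1$, then $\mu_1:=|u(\tau)|/r\ge2\mu$, and $J(\mu_1)\le C_1\mu_1$ by (D) and (B$^w$). Therefore
$$J(\mu)\le J(1)+\frac{\mu-1}{\mu_1-1}J(\mu_1)\le J(1)+2C_1(\mu-1).$$
If $\mu<1$, we are dealing with $(\mathscr P_{X,Y})$ and $|u(\tau)|<M$. Local boundedness gives
$$J(\mu)\le J(1)+2(1-\mu)J(1/2)\le J(1)+C_2(1-\mu).$$
Here $C_1,C_2$ depend only on $N$ and the data. Integrating over $\psi(I)$ and estimating $J(1)$ by (S), we get
$$F(R(h,y,u))\le F(y,u)+\varepsilon\big(\kappa N+\beta N+\|\gamma\|_1+2C_1+C_2\big).$$
This proves Claim 3 and shows that $R$ takes values in $\mathscr A$.

*iv) Continuity.* If $(h_j,y_j,u_j)\to(h,y,u)$, then $\varphi_j'\to\varphi'$ in $L^1$, so the controls converge by Lemma 4.1. Since $\|\psi_j-\psi\|_\infty\le2\|\varphi_j-\varphi\|_\infty$, the trajectories converge uniformly. □

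## 5. Proof of Theorem 3.2

We glue local approximations by the combinations used in max–min convexity (see [10]). At a.e. time such a combination either follows one of the given arcs or stands still. Write $\ell_y(s):=\Lambda(s,y(s),y'(s))$.

### 5.1. A local lemma

**Lemma 5.1.** *Under the hypotheses of Theorem 3.2, let $y\in\mathscr A$ and $\eta>0$. There are $\rho\in\,]0,\eta]$ and a Lipschitz $w\in\mathscr A$ such that:*

*(a) $\|(\ell_y-\ell_{\tilde y})^+\|_1\le\eta$ for all $\tilde y\in\mathscr A$ with $\|\tilde y-y\|\le\rho$;*

*(b) for every $\lambda\in\mathbb R$,*
$$\int_{\{|y-\lambda|\le3\rho\}}\Big(|y'|+\big(\Lambda(s,\lambda,0)-\ell_y\big)^+\Big)ds\le\eta;$$

*(c) $\|w-y\|\le\rho$ and $\|(\ell_w-\ell_y)^+\|_1\le2\eta$.*

*Proof.* Let $y_j\to y$ in norm. Along a subsequence, $(\ell_y-\ell_{y_j})^+\to0$ a.e. by lower semicontinuity. These functions are dominated by $\ell_y$, so (a) holds for all small $\rho$.

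Suppose that (b) fails for some $\rho_j\to0$ and some $\lambda_j$. The $\lambda_j$ are bounded, so we may assume $\lambda_j\to\lambda$. The integrands, extended by zero, tend to $0$ where $y\ne\lambda$. They also tend to $0$ a.e. on $\{y=\lambda\}$, because $y'=0$ a.e. there and $\Lambda(s,\cdot,0)$ is continuous. By (C), dominated convergence gives a contradiction.

Fix $\rho$ satisfying (a) and (b). Since there is no gap at $y$, there is a Lipschitz $w\in\mathscr A$ with $\|w-y\|\le\rho$ and $F(w)\le F(y)+\eta$. Then
$$\|(\ell_w-\ell_y)^+\|_1=F(w)-F(y)+\|(\ell_y-\ell_w)^+\|_1\le2\eta.\qquad\square$$

### 5.2. Proof of the theorem

Let $d=\dim K$ and fix $\eta>0$.

*i) A reduction.* Squeezing a thin regular neighbourhood of $K_0$ gives continuous maps $\pi:K\to K$, arbitrarily close to the identity, that fix $K_0$ and send a neighbourhood of $K_0$ into $K_0$. Since $F[f\circ\pi]\le F[f]$, we may assume that $f$ is regular on an open set $U_0\supset K_0$. If $K_0=\emptyset$ we take $U_0=\emptyset$.

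*ii) A covering.* Apply Lemma 5.1 at each point of $f(K)$. As $\dim K=d$, there is an open covering $U_1,\dots,U_p$ of $K$ with the following properties. Each point lies in at most $d+1$ of the sets. Each $U_i$ comes with data $y_i,\rho_i,w_i$ from the lemma, and
$$\|f(\theta)-y_i\|<\rho_i\qquad\text{for }\theta\in U_i.$$
Replace $U_i$ by $U_i\setminus K_0$ for $i\ge1$, and add $U_0$ to the covering. Choose continuous $\alpha_i:K\to[0,1]$, $0\le i\le p$, that vanish outside $U_i$ and satisfy $\max_i\alpha_i=1$.

*iii) The approximating family.* Set $w_0:=f(\theta)$. Let $N$ bound $\|w_i\|_\infty$ for all $i$ and $\theta$, and define
$$\lambda_i(\theta):=N(2\alpha_i(\theta)-1),\qquad g(\theta):=\max_{0\le i\le p}\min\{w_i,\lambda_i(\theta)\}.$$
The map $g:K\to W^{1,1}(I)$ is continuous. Only the indices in $A:=\{i:\theta\in U_i\}$ matter, since the others contribute the constant $-N$. Consequently the arcs $g(\theta)$ have a common Lipschitz constant, and
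$$\min_{i\in A}w_i\le g(\theta)\le\max_{i\in A}w_i. \tag{5.1}$$
By (5.1), $g(\theta)$ satisfies the end-point conditions. It also satisfies the state constraint, because the sets $w_i(I)\subset\mathscr S$ are intervals containing $X$. If $A=\{0\}$, and in particular if $\theta\in K_0$, then $g(\theta)=f(\theta)$.

*iv) Estimates.* Suppose that $A':=A\setminus\{0\}$ is nonempty, and choose $j\in A'$ with $\rho_j$ maximal. Write $y=f(\theta)$ and $\bar y=g(\theta)$. For $i\in A$ we have $\|w_i-y\|\le2\rho_j$. Hence (5.1) gives
$$\|\bar y-y\|_\infty\le2\eta,\qquad\|\bar y-y_j\|_\infty\le3\rho_j.$$
For a.e. $s$, the pair $(\bar y,\bar y')$ equals $(w_i,w_i')$ or $(\lambda_i,0)$ for some $i\in A$. In the second case $s$ belongs to $E_i:=\{|y_j-\lambda_i|\le3\rho_j\}$. Therefore, a.e.,
$$(\ell_{\bar y}-\ell_y)^+\le\sum_{i\in A'}(\ell_{w_i}-\ell_y)^++\sum_{i\in A}\chi_{E_i}\big(\Lambda(s,\lambda_i,0)-\ell_{y_j}\big)^++(\ell_{y_j}-\ell_y)^+,$$
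$$|\bar y'-y'|\le\sum_{i\in A'}|w_i'-y'|+\sum_{i\in A}\chi_{E_i}|y_j'|+|y_j'-y'|.$$
By Lemma 5.1 (a) and (c), $\|(\ell_{w_i}-\ell_y)^+\|_1\le3\eta$ for $i\in A'$. The remaining terms are controlled by (a) and (b) at $y_j$. We obtain
$$F(g(\theta))\le F(f(\theta))+(4d+6)\eta,\qquad\|g(\theta)-f(\theta)\|\le(3d+7)\eta.$$
Since $\eta$ is arbitrary, the theorem follows. □

## 6. An explicit family with a gap: proof of Theorem 3.4

For $y=(x,z)$ put
$$\Phi:=x|y|^2,\qquad e:=\Phi-s^2,\qquad\Lambda_0:=e^2x'^{\,16}+x^2|z'|^{16},\qquad\Lambda_1:=\Lambda-\Lambda_0.$$
In this section $C$ denotes a numerical constant that may change from line to line.

The weight $e^2$ is modelled on those of [2, 6]. It vanishes along the singular arc $(s^{2/3},0)$, and also along one Lipschitz arc at each constant height $z=\zeta\ne0$. An arc leaving the origin can reach a small height cheaply while $x=0$, but the term $x^2|z'|^{16}$ then freezes $z$. A Lipschitz approximation must therefore choose a direction in $\mathbb R^d\setminus\{0\}$. This can be done continuously on a family of dimension less than $d$, but not always in dimension $d$.

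### 6.1. Lipschitz arcs of small energy

For $r\ge0$ let $\xi(s,r)\ge0$ be the solution of $\xi(\xi^2+r^2)=s^2$. For $\zeta\in\mathbb R^d\setminus\{0\}$, $r=|\zeta|$ and $\delta>0$ define the Lipschitz arc
$$q_{\zeta,\delta}(s):=\big(\bar\xi(s),\ \min\{1,s/\delta\}\zeta\big),\qquad\bar\xi(s):=\min\{1,(s/\delta-1)^+\}\,\xi(s,r).$$

**Lemma 6.1.** *If $r\le1$, $\delta\le r^{14/9}$ and $\sigma\le1$, then*
$$F_{[0,\sigma]}(q_{\zeta,\delta})\le C\big(r^{24}\delta^{-15}+r^2\delta^{-1}+r^{2/3}+\sigma^{1/3}\big).$$

*Proof.* On $[0,\delta]$ we have $x=0$, so $\Lambda_0=0$. There $s\le r$, $|y|\le r$ and $|y'|=r/\delta$, which gives the first two terms.

For $s>\delta$ we have $z'=0$. Since $\partial_s\xi=2s/(3\xi^2+r^2)\le2\xi/s$, we get $0\le x'\le4\xi/s$. Hence
$$x'\le4s^{-1/3},\qquad x'\le4s/r^2,\qquad|y|^2x'\le4s.$$
It follows that $(s^2+|y|^2)x'^{\,4}\le C$, so $\Lambda_1\le Cs^{-2/3}$. Finally $e=0$ for $s\ge2\delta$, and $|e|\le s^2$ on $[\delta,2\delta]$. Thus $\Lambda_0$ contributes at most $C\delta^{21}r^{-32}\le Cr^{2/3}$. □

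For $s>0$ set $D:=|\Phi|+s^2\ge|e|$ and
$$G(s,y):=\begin{cases}\dfrac{|e|^3}{D}\,\dfrac{x^{16}}{s^{15}}&\text{if }xe>0,\\[2mm]0&\text{otherwise,}\end{cases}\qquad H(s,y):=\frac{|y|^{24}}{s^{15}},\qquad W:=G+H.$$
These functions are locally Lipschitz for $s>0$. The next two lemmas compare $W$ with the cost of reaching a point from the origin.

**Lemma 6.2.** *Let $0<\sigma\le1$ and $\Omega_\sigma:=\{Q=(a,\zeta):\zeta\ne0,\ |Q|\le\sigma^{5/8}\}$. There is a continuous map $Q\mapsto\Gamma_Q$ from $\Omega_\sigma$ to $W^{1,1}([0,\sigma];\mathbb R^n)$ such that the arcs $\Gamma_Q$ are Lipschitz, locally uniformly in $Q$, and*
$$\Gamma_Q(0)=0,\quad\Gamma_Q(\sigma)=Q,\quad\|\Gamma_Q'\|_1\le2|Q|,\quad F_{[0,\sigma]}(\Gamma_Q)\le C\big(W(\sigma,Q)+\sigma^{1/4}\big).$$

*Proof.* Let $r=|\zeta|$, $\delta:=\min\{\sigma/4,r^{14/9}\}$ and $\omega(s):=(4s/\sigma-3)^+$. The component $z$ of $\Gamma_Q$ is that of $q_{\zeta,\delta}$, and
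$$x:=\max\{\min\{a,\bar\xi\},a\omega\}\quad\text{if }a\ge0,\qquad x:=a\omega\quad\text{if }a\le0.$$
Both formulas give $x=0$ for $a=0$, and $x$ is monotone. All the assertions except the energy bound follow.

Since $r\le\sigma^{5/8}$, Lemma 6.1 gives
$$F_{[0,\sigma]}(q_{\zeta,\delta})\le C\big(H(\sigma,Q)+\sigma^{1/4}\big).$$
At a.e. $s$, one of the following holds:

- $\Gamma_Q'=0$, so the integrand vanishes;
- $(\Gamma_Q,\Gamma_Q')=(q_{\zeta,\delta},q_{\zeta,\delta}')$;
- $s\in E:=\{s>3\sigma/4:\ a<0\text{ or }a\omega(s)>\xi(s,r)\}$.

It remains to estimate the energy on $E$, where $\Gamma_Q=(a\omega,\zeta)$ and $x'=4a/\sigma$. First,
$$\int_E\Lambda_1\,ds\le C\big((\sigma^8+|Q|^8)|Q|^{16}\sigma^{-15}+|Q|^2\sigma^{-1}\big)\le C\big(H(\sigma,Q)+\sigma^{1/4}\big).$$
Let $e_*,\Phi_*,D_*$ be the values of $e,\Phi,D$ at $(\sigma,Q)$. If $a<0$, then $|e|\le|e_*|=D_*$ on $E$, so $\int_E\Lambda_0\,ds\le CG(\sigma,Q)$. If $a>0$ and $s=\sigma(1-h)\in E$, then
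$$0<e\le(1-4h)\Phi_*-(1-2h)\sigma^2=(1-2h)e_*-2h\Phi_*.$$
Thus $0<e\le e_*$ and $h<e_*/(2\Phi_*)\le e_*/D_*$. So $E$, if nonempty, has measure at most $\sigma e_*/D_*$, and again $\int_E\Lambda_0\,ds\le CG(\sigma,Q)$. □

**Lemma 6.3.** *If $y(0)=0$ and $|y|\le1$ on $[0,\sigma]$, then $W(\sigma,y(\sigma))\le CF_{[0,\sigma]}(y)$.*

*Proof.* We may assume that the energy is finite. The bound for $H$ follows from
$$|y(\sigma)|^{3/2}\le\tfrac32\int_0^\sigma|y|^{1/2}|y'|\,ds\le\tfrac32\,\sigma^{15/16}\Big(\int_0^\sigma|y|^8|y'|^{16}ds\Big)^{1/16}.$$

Consider now $G$ along $y$. It is locally absolutely continuous on $]0,\sigma]$, and $G'=0$ a.e. where $G=0$. Where $x>0$ and $e>0$ we have $D=e+2s^2$ and
$$\frac{G'}G=\frac{3(\Phi'-2s)}e-\frac{\Phi'+2s}D+\frac{16x'}x-\frac{15}s,\qquad\frac{6s}e+\frac{15}s\ge\frac{3D}{es}.$$
Where $x<0$ we have $|e|=D$ and
$$\frac{G'}G=\frac{2(2s-\Phi')}D+\frac{16x'}x-\frac{15}s,\qquad\frac{4s}D\le\frac4s.$$
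In both cases
$$\frac{G'}G\le\frac D{|e|}\Big(\frac{4|\Phi'|}D+\frac{16|x'|}{|x|}-\frac3s\Big).$$
Since $|\Phi'|\le|\Phi|(3|x'|+|z'|)/|x|$, we obtain
$$G'\le e^2\Big(\frac{|x|}s\Big)^{15}\Big(V-\frac{3|x|}s\Big),\qquad V:=28|x'|+4\frac{|\Phi|}D|z'|.$$
The right-hand side is nonpositive unless $|x|/s\le V$. Hence $G'\le e^2V^{16}$. Moreover $e^2(|\Phi|/D)^{16}\le\Phi^2\le x^2$, because $|y|\le1$. Therefore
$$G'\le C\Lambda_0\qquad\text{a.e. on }]0,\sigma].$$

It remains to show that $\liminf_{s\to0}G=0$. Otherwise $G\ge c_1>0$ on some $]0,s_0]$. Then $x\neq0$ and $e^2\ge c_1s^{15}x^{-16}$ there, so $\int_0^{s_0}s^{15}|x'/x|^{16}ds<+\infty$. Hölder's inequality gives
$$\big|\log|x(s)|\big|=O\big(|\log s|^{15/16}\big)\qquad\text{as }s\to0.$$
This contradicts $|x(s)|\le\|x'\|_{L^2}\sqrt s$. □

### 6.2. Proof of Claim 1

Let $f(\theta)=y_\theta=(x_\theta,z_\theta)$, $\theta\in K$, be an energy-continuous family with $\dim K<d$.

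*i) Approximation away from the origin.* Let $J\subset I$ be a compact interval such that the compact set $\{(s,y_\theta(s)):s\in J,\ \theta\in K\}$ does not contain $(0,0)$. Let $P_k$ be piecewise affine interpolation on $k$ equal subintervals of $J$. By compactness, $P_ky_\theta\to y_\theta$ in $W^{1,1}(J)$ uniformly in $\theta$.

On a compact neighbourhood of that set, $\Lambda$ is bounded below by a positive multiple of $|v|^{16}$, and its coefficients are uniformly continuous. So freezing $(s,y)$ at the left node of each subinterval changes the integrand, along $y_\theta$ or along $P_ky_\theta$, by a factor that tends to $1$ uniformly. Jensen's inequality for the frozen integrand gives
$$F_J(P_ky_\theta)\le(1+o(1))F_J(y_\theta)\qquad\text{uniformly in }\theta.$$
If $(t,X)\ne(0,0)$ we take $J=I$, and the claim follows. From now on $t=0$ and $X=0$.

*ii) Choice of a time $\sigma$.* The function $\theta\mapsto F_{[0,\sigma]}(y_\theta)=F(y_\theta)-F_{[\sigma,T]}(y_\theta)$ is upper semicontinuous, by energy-continuity and Fatou's lemma. It decreases to $0$ as $\sigma\downarrow0$, and the convergence is uniform by Dini's theorem. In particular $\int_0^\sigma|y_\theta'|\,ds\le\sqrt\sigma$ for small $\sigma$ and all $\theta$.

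Fix $\eta\in\,]0,1[$. By Lemma 6.3 we can choose such a $\sigma<T$ with
$$\sigma^{1/4}\le\eta,\qquad\max_{\theta\in K}W(\sigma,y_\theta(\sigma))<\eta. \tag{6.1}$$
Apply Step i) to $J=[\sigma,T]$. Fix $k$ so that, on $J$ and for all $\theta$, the arc $P_ky_\theta$ is within $\eta$ of $y_\theta$ in norm and has energy at most $F_J(y_\theta)+\eta$.

*iii) General position.* A piecewise affine map $K\to\mathbb R^d$ has negligible image, because $\dim K<d$. So arbitrarily small translates of it omit $0$. Hence $\theta\mapsto z_\theta(\sigma)$ is a uniform limit of continuous maps $\zeta:K\to\mathbb R^d\setminus\{0\}$.

Put $Q_\theta:=(x_\theta(\sigma),\zeta(\theta))$, and move the value of $P_ky_\theta$ at the node $\sigma$ to $Q_\theta$. If $\zeta$ is close enough to $z_\theta(\sigma)$, this changes norm and energy by at most $\eta$, and $W(\sigma,Q_\theta)<\eta$ still holds. In particular $H(\sigma,Q_\theta)<1$, so $Q_\theta\in\Omega_\sigma$.

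*iv) Conclusion.* Let $g(\theta)$ be $\Gamma_{Q_\theta}$ on $[0,\sigma]$ and the modified interpolant on $[\sigma,T]$. This is a regular family with the same end points as $f$. By Lemma 6.2 and (6.1),
$$F(g(\theta))\le F(y_\theta)+C\eta,\qquad\|g(\theta)-y_\theta\|\le C\eta.\qquad\square$$

### 6.3. A direction attached to Lipschitz arcs

For a continuous arc $y=(x,z)$ on $[0,1]$ set $w(s):=x(s)s^{-2/3}$ and
$$\mu_y(\tau):=\Big(\frac14-w(\tau)\Big)^+\Big(\min_{[\tau,1]}w-\frac18\Big)^+,\qquad\Theta(y):=\int_0^1\mu_y(\tau)z(\tau)\,d\tau\in\mathbb R^d.$$
We have $0\le\mu_y\le1/64$. By dominated convergence, $\Theta$ is continuous for uniform convergence.

**Lemma 6.4.** *Let $y$ be Lipschitz on $[0,1]$, with $x(0)=0$ and $x(1)\ge1/2$. Then $\{\mu_y>0\}$ is a nonempty open set. If moreover $\int_0^1\Lambda_0\,ds\le2^{-80}$, then $\Theta(y)\ne0$.*

*Proof.* We have $w(0^+)=0$ and $w(1)\ge1/2$. The continuous function $\mu_y$ is positive at the last time where $w=3/16$. This proves the first assertion. Assume now the energy bound, and let $\mu_y(\tau)>0$.

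*i) After $\tau$ the component $z$ is almost constant.* On $[\tau,1]$ we have $x(s)>s^{2/3}/8$. For $s\in[\tau,1]$, Hölder's inequality gives
$$|z(s)-z(\tau)|\le\Big(\int_\tau^sx^2|z'|^{16}\Big)^{1/16}\Big(\int_\tau^sx^{-2/15}\Big)^{15/16}\le2^{-5}\cdot2s^{41/48}\le\frac{s^{2/3}}{16}. \tag{6.2}$$

*ii) We have $|z(\tau)|>\frac34\tau^{2/3}$.* Note that $x(\tau)<\frac14\tau^{2/3}$ and $x(\min\{8\tau,1\})\ge\frac12\tau^{2/3}$. Let $\tau_1\le8\tau$ be the first time after $\tau$ at which $x=\frac12\tau^{2/3}$.

Suppose that $|z(\tau)|\le\frac34\tau^{2/3}$. By (6.2), $|z|\le\tau^{2/3}$ on $[\tau,\tau_1]$. There $\Phi\le\frac58\tau^2$, so $|e|\ge\frac38\tau^2$. As in the classical examples, Jensen's inequality gives
$$\int_\tau^{\tau_1}e^2x'^{\,16}ds\ge\Big(\frac{3\tau^2}8\Big)^2\Big(\frac{\tau^{2/3}}4\Big)^{16}(8\tau)^{-15}=9\cdot2^{-83}\tau^{-1/3}>2^{-80},$$
a contradiction.

*iii) Conclusion.* Let $\tau\le\tau'$ be two points of $\{\mu_y>0\}$. By (6.2) and Step ii) at $\tau'$, we have $|z(\tau')-z(\tau)|<|z(\tau')|$. Hence $z(\tau)\cdot z(\tau')>0$, and
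$$|\Theta(y)|^2=\int_0^1\!\!\int_0^1\mu_y(\tau)\mu_y(\tau')\,z(\tau)\cdot z(\tau')\,d\tau\,d\tau'>0.\qquad\square$$

For $0<\sigma\le1$ put $y^\sigma(s):=\sigma^{-2/3}y(\sigma s)$ and $\Theta_\sigma(y):=\Theta(y^\sigma)$. The integrals over $[0,\sigma]$ of the two terms of $\Lambda_0$ along $y$ equal $\sigma^{-1/3}$ and $\sigma^{-3}$ times the corresponding integrals over $[0,1]$ along $y^\sigma$. So Lemma 6.4 gives, for Lipschitz $y$ with $y(0)=0$,
$$x(\sigma)\ge\tfrac12\sigma^{2/3}\ \text{ and }\ \Theta_\sigma(y)=0\quad\Longrightarrow\quad F_{[0,\sigma]}(y)\ge2^{-80}\sigma^{-1/3}. \tag{6.3}$$

### 6.4. Proof of Claim 2

*i) The family.* Let $B=\{\theta\in\mathbb R^d:|\theta|\le\rho\}$ with $\rho^{14/9}\le T/4$. Set $y_0(s):=(s^{2/3},0)$. For $\theta\ne0$ define $y_\theta=(x_\theta,z_\theta)$ as $q_{\theta,\delta}$ on $[0,T/2]$, with $\delta=|\theta|^{14/9}$, and by
$$z_\theta(s):=2(1-s/T)\theta,\qquad x_\theta(s):=\xi(s,|z_\theta(s)|)\qquad\text{on }[T/2,T].$$
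Each $y_\theta$ joins $X$ to $Y$. Put $f(\theta):=y_\theta$.

*ii) Continuity in norm and in energy.* Near any $\theta\ne0$ the arcs have a common Lipschitz constant, and their derivatives converge a.e. when the parameter converges. So $f$ and $F\circ f$ are continuous there, and $f$ is regular on $\partial B$.

The function $\xi(s,|z|)$ is smooth in $(s,z)$ for $s>0$. Hence $y_\theta\to y_0$ in $W^{1,\infty}([\sigma,T])$ as $\theta\to0$, for each $\sigma\in\,]0,T/2]$. On the remaining interval Lemma 6.1 gives
$$\int_0^\sigma|y_\theta'|^2ds\le F_{[0,\sigma]}(y_\theta)\le C\big(|\theta|^{4/9}+\sigma^{1/3}\big).$$
Also
$$F(y_0)\le16\,(2/3)^{16}\,T+\tfrac43T^{1/3}<2T^{1/3}.$$
Letting $\theta\to0$ and then $\sigma\to0$, we see that $f$ and $F\circ f$ are continuous at $0$. We reduce $\rho$ so that $F[f]\le2T^{1/3}$.

*iii) The direction of $y_\theta$.* For $\theta\ne0$ and $0<s<T$, $z_\theta(s)$ is a positive multiple of $\theta$. By the first assertion of Lemma 6.4,
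$$\Theta_\sigma(y_\theta)\cdot\theta>0\qquad\text{if }\theta\ne0,\ 0<\sigma\le T,\ x_\theta(\sigma)\ge\tfrac12\sigma^{2/3}. \tag{6.4}$$

*iv) Proof of (a).* The map $\Theta_T\circ g:B\to\mathbb R^d$ is continuous, and it points outward on $\partial B$ by (6.4). By Brouwer's theorem it vanishes at some $\theta\in B$. The arc $g(\theta)$ is Lipschitz and ends at $(T^{2/3},0)$. So (6.3) gives $F(g(\theta))\ge2^{-80}T^{-1/3}$.

*v) Proof of (b).* Fix $\sigma\in\,]0,T]$. Choose a closed ball $B'\subset B$ centred at $0$ on which $x_\theta(\sigma)\ge\frac34\sigma^{2/3}$. For large $k$, the first component of $g_k(\theta)(\sigma)$ is at least $\frac12\sigma^{2/3}$ for all $\theta\in B'$. Moreover, by (6.4), the continuity of $\Theta_\sigma$ and the compactness of $\partial B'$, the map $\Theta_\sigma\circ g_k$ points outward on $\partial B'$ for large $k$. It therefore vanishes somewhere in $B'$, and (6.3) yields
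$$\liminf_{k\to+\infty}F[g_k]\ge2^{-80}\sigma^{-1/3}.$$
Letting $\sigma\to0$ completes the proof. □

## References

[1] G. Alberti, F. Serra Cassano, Non-occurrence of gap for one-dimensional autonomous functionals, in: Calculus of Variations, Homogenization and Continuum Mechanics (Marseille, 1993), World Scientific, 1994, 1–17.

[2] J. M. Ball, V. J. Mizel, One-dimensional variational problems whose minimizers do not satisfy the Euler–Lagrange equation, Arch. Rational Mech. Anal. 90 (1985) 325–388.

[3] M. Borowski, P. Bousquet, I. Chlebicka, B. Lledos, B. Miasojedow, Discarding Lavrentiev's gap in non-autonomous and non-convex variational problems, arXiv:2410.14995.

[4] A. Cellina, A. Ferriero, E. M. Marchini, Reparametrizations and approximate values of integrals of the calculus of variations, J. Differential Equations 193 (2003) 374–384.

[5] M. Degiovanni, M. Marzocchi, Multiple critical points for symmetric functionals without upper growth condition on the principal part, Symmetry 13 (2021) 898.

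[6] B. Manià, Sopra un esempio di Lavrentieff, Boll. Un. Mat. Ital. 13 (1934) 147–153.

[7] C. Mariconda, Non-occurrence of the Lavrentiev gap for a Bolza type optimal control problem with state constraints and no end cost, Commun. Optim. Theory 2023 (2023) 12.

[8] C. Mariconda, Avoidance of the Lavrentiev gap for one-dimensional non autonomous functionals with state constraints, arXiv:2201.07222.

[9] C. Mariconda, Non-occurrence of gap for one-dimensional non autonomous functionals, arXiv:2201.06155.

[10] V. Nitica, I. Singer, Contributions to max–min convex geometry. I: Segments, Linear Algebra Appl. 428 (2008) 1439–1459.

[11] R. S. Palais, Homotopy theory of infinite dimensional manifolds, Topology 5 (1966) 1–16.
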